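# On the local invertibility of reformulations of complementarity problems with smooth merit functions

Claude

*Autonomous unpublished manuscript*

## Abstract

At a degenerate solution of a nonlinear complementarity problem, the Fischer–Burmeister system can have singular Jacobians although the Min system has none. We ask whether another NCP-function with a continuously differentiable square could always avoid this, and we show that none can. Under a mild condition on each row of the Jacobian of the problem, every such function produces singular Jacobians arbitrarily near any isolated solution whose topological index is not $\pm1$. Under the same condition, if the function is also locally Lipschitz and changes sign, BD-regularity of the system is equivalent to its Lipschitz invertibility. Both results come from an inverse function theorem that assumes nothing about orientation or degree. For the Fischer–Burmeister system in $n\ge2$ variables, BD-regularity coincides with strong regularity for generic Jacobians exactly when at most $n/2$ indices are degenerate. Finally, for Fischer–Burmeister systems with $C^1$ data over products of second-order and semidefinite cones, metric regularity implies Lipschitz invertibility.

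*Keywords:* Nonlinear complementarity problems; NCP-functions; BD-regularity; Inverse function theorems

## 1. Introduction

Given a $C^1$ map $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ at which every pair $w_i(x)=(x_i,f_i(x))$ lies in
$$L=\{(a,b):\ a\ge0,\ b\ge0,\ ab=0\}.$$
An *NCP-function* is a continuous $\psi:\mathbb R^2\to\mathbb R$ whose zero set is $L$. It turns the NCP into the system
$$\Psi(x)=\big(\psi(w_1(x)),\dots,\psi(w_n(x))\big)=0. \tag{1}$$
We write $G=(g_1,\dots,g_n)$ for the system given by $\min\{a,b\}$, and $\Phi$ for the one given by the Fischer–Burmeister function [9]
$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b .$$
We say that $\psi$ has a *smooth square* if $\psi^2$ is $C^1$. The merit function $\|\Psi\|^2$ is then $C^1$, which is the basis of the usual globalization techniques. The function $\varphi$ and its variants in [4,12] have this property, and the Min function does not.

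The local theory of Newton-type methods for (1) rests on BD-regularity [19]. Lopes, Martínez and Pérez [14] developed quasi-Newton methods for $G$ and $\Phi$, and exhibited problems in two variables where $G$ is BD-regular while a curve of singular points of $\Phi'$ issues from the solution. They attributed this to the algebraic expression of $\varphi$, and proposed using $G$ locally and $\Phi$ globally. Their observation raises two questions. Could a different formula keep both the smooth square and the regularity of $G$? And what does the absence of singular matrices say about the system?

We answer these questions under a condition (C1) on the individual rows of $F'(x^*)$. It holds, for instance, whenever each row has a nonzero off-diagonal entry. If an isolated solution has index different from $\pm1$, then *every* NCP-function with a smooth square has singular Jacobians arbitrarily near it (Theorem 3.1). This covers the examples of [14]. If such a function is also locally Lipschitz and changes sign, then $\Psi$ is BD-regular exactly when it is Lipschitz invertible (Theorem 3.2).

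It is well known that a differentiable NCP-function has zero gradient at the origin, and so gives a singular Jacobian at every degenerate solution. Nonsmooth functions such as $\varphi$ escape that obstruction, but not the one found here. Izmailov and Kurennoy [11] determined the implications among strong regularity and the usual nonsingularity conditions on $G$ and $\Phi$. For Karush–Kuhn–Tucker systems, nonsingularity of the Clarke Jacobian of $\Phi$ was related to strong regularity in [3,7].

As for invertibility, Clarke's theorem [5] requires all convex combinations of limiting Jacobians to be nonsingular. The semismooth inverse function theorems of Gowda [10] and of Pang, Sun and Sun [18] avoid convex combinations, but add hypotheses on orientation and index. In our setting both of these are conclusions, and Example 4.1 shows that Clarke's hypothesis can fail. Our gluing argument is related in spirit to the work of Kuhn and Löwen [13] on piecewise affine maps. Metric regularity is known to imply strong regularity for generalized equations over polyhedral sets [6] and, by Ma and Sun [15], over $C^2$-cone reducible sets. Those theorems concern perturbations of $F$. Perturbing the right-hand side of $\Phi(x)=0$ is a different matter, as Theorem 4.2 shows.

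Section 2 contains the inverse function theorem, and Section 3 applies it to (1). In Section 4 we compare BD-regularity with strong regularity. Section 5 treats Fischer–Burmeister systems over cones by a different argument, and Section 6 collects some remarks.

Norms are Euclidean unless otherwise indicated, $\mathcal B(x,\varepsilon)$ is an open ball, $e_i$ is a canonical vector and $\mathbf 1$ is a vector of ones. The submatrix of $M$ with rows in $I$ and columns in $J$ is $M_{IJ}$. In the following definitions, $H$ is a continuous map from an open subset of $\mathbb R^n$ to $\mathbb R^n$.

**Definition 1.1.** If $H$ is locally Lipschitz, $\partial_BH(x)$ is the set of limits of Jacobians $H'(x^k)$ with $x^k\to x$. Its convex hull is $\partial H(x)$, and the same notation is used for real functions. The map $H$ is *BD-regular* at $x$ if $\partial_BH(x)$ contains no singular matrix.

**Definition 1.2.** $H$ is *Lipschitz invertible* at $\bar x$ if it maps some open neighborhood of $\bar x$ bijectively onto an open set, with Lipschitz inverse. It is *metrically regular* at $\bar x$ if, for some $\theta>0$,
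$$\operatorname{dist}\big(x,H^{-1}(y)\big)\le\theta\,\|H(x)-y\| \tag{2}$$
for all $(x,y)$ near $(\bar x,H(\bar x))$.

**Definition 1.3.** If $x$ is isolated in $H^{-1}(H(x))$, the *index* $\operatorname{ind}(H,x)$ is the Brouwer degree of $H$ at the value $H(x)$ on a small ball around $x$. The index of an isolated solution $x^*$ of the NCP is $\operatorname{ind}(G,x^*)$.

## 2. A local inversion theory for $H(x)=0$

### 2.1. Local assumptions

Let $H=(h_1,\dots,h_n)$ be continuous on an open neighborhood $\Omega$ of $x^*$, with $H(x^*)=0$, and put
$$\Omega^\circ=\{x\in\Omega:\ h_i(x)\ne0\text{ for all }i\}.$$
We call a continuous real function $h$ *two-sided* on $\Omega$ if each of its zeros in $\Omega$ has arbitrarily small open neighborhoods $N$ for which $N\cap\{h>0\}$ and $N\cap\{h<0\}$ are both nonempty and connected. This property depends only on the sign of $h$. Our assumptions are the following.

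(B1) Each $h_i$ is two-sided on $\Omega$.

(B2) $H$ is a local homeomorphism at each point of $\Omega^\circ$.

(B3) $x^*$ is the only zero of $H$ in $\Omega$.

All three persist when $\Omega$ is reduced. The first has a simple sufficient condition.

**Lemma 2.1.** *If $h$ is locally Lipschitz and $0\notin\partial h(x^*)$, then $h$ is two-sided on a neighborhood of $x^*$.*

**Proof.** By separation and upper semicontinuity of $\partial h$, there are a unit vector $v$ and a ball around $x^*$ on which all generalized gradients have positive scalar product with $v$. By the mean value theorem [5], $h$ is strictly increasing in the direction $v$ in this ball. Given a zero $x$ in the ball and a small $\varepsilon>0$, let
$$N=\{x+u+tv:\ u\perp v,\ \|u\|<\delta,\ |t|<\varepsilon\},$$
with $\delta\in(0,\varepsilon)$ so small that $h>0$ on the disc $t=\varepsilon/2$ and $h<0$ on the disc $t=-\varepsilon/2$. Every point of $N\cap\{h>0\}$ is joined to the first disc by a segment parallel to $v$ on which $h>0$. Hence this set is connected, and the same argument applies to $N\cap\{h<0\}$. □

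### 2.2. Inversion results

We use three facts from general topology.

- A proper local homeomorphism into an open convex set is a trivial covering with finitely many (possibly zero) sheets.
- Under a proper continuous surjection with connected fibers, preimages of connected sets are connected.
- A decreasing family of nonempty compact connected sets has nonempty connected intersection.

**Theorem 2.1.** *Assume* (B1)–(B3). *There are an open neighborhood $X\subset\Omega$ of $x^*$ and a cube $Y=(-\rho,\rho)^n$ such that $H:X\to Y$ is proper and onto and has connected fibers. Moreover, $H$ is one-to-one on $X\cap\Omega^\circ$, and $\operatorname{ind}(H,x^*)=\pm1$.*

**Proof.** Take a ball $\mathcal B$ around $x^*$ with closure in $\Omega$, and $0<\rho<\min_{\partial\mathcal B}\|H\|_\infty$. Let $X=\mathcal B\cap H^{-1}(Y)$. Then $H:X\to Y$ is proper. From now on preimages are taken in $X$.

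For $0\le j\le n$, a *$j$-cell* is a set
$$C=(-\rho,\rho)^j\times I_{j+1}\times\dots\times I_n,\qquad I_i\in\{(0,\rho),\,(-\rho,0)\}.$$
We prove the following statement by induction on $j$.

*For each $j$-cell $C$, the set $H^{-1}(C)$ is a finite disjoint union of open sets $O$, called sheets, such that $O\cap H^{-1}(y)$ is nonempty and connected for every $y\in C$.*

For $j=0$ this follows from (B2) and the first fact above. Let $C$ be a $j$-cell with $j\ge1$, and split it into $C^+$, $C^0$ and $C^-$ according to the sign of $y_j$. The sets $C^\pm$ are $(j-1)$-cells, so they have sheets. Put $W=H^{-1}(C^0)$ and, for each sheet $O$ over $C^+$, put $W_O=W\cap\overline O$.

First, the sets $W_O$ partition $W$. Given $x\in W$, choose by (B1) an open neighborhood $N\subset H^{-1}(C)$ of $x$ on which both sides of $\{h_j=0\}$ are connected. The set $N\cap H^{-1}(C^+)=N\cap\{h_j>0\}$ lies in a single sheet $O$, and no other sheet over $C^+$ meets $N$. By (B1), $x$ is a limit of points where $h_j>0$. Thus $x$ belongs to $\overline O$ and to the closure of no other sheet over $C^+$.

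Second, each $W_O$ has nonempty connected fibers over $C^0$. The sheet $O$ is relatively closed in $H^{-1}(C^+)$, so $H:O\to C^+$ is proper. For $y\in C^0$ and $r>0$, the set $C^+\cap\mathcal B(y,r)$ is convex and nonempty. By the second fact, $O\cap H^{-1}(\mathcal B(y,r))$ is nonempty and connected. By the third, so is
$$W_O\cap H^{-1}(y)=\bigcap_{r>0}\overline{O\cap H^{-1}(\mathcal B(y,r))}.$$
This equality uses that $H\ne y$ on $\partial\mathcal B$.

The map $H:W_O\to C^0$ is proper, so $W_O$ is connected. The sets $W_O$ are finite in number, disjoint and closed in $W$. Hence they are exactly the connected components of $W$.

The same reasoning applies to $C^-$. Each component $W'$ of $W$ therefore corresponds to one sheet $O^+$ over $C^+$ and one sheet $O^-$ over $C^-$, and every sheet occurs exactly once. The sets $O^+\cup W'\cup O^-$ partition $H^{-1}(C)$ and have nonempty connected fibers. They are open, because the neighborhood $N$ chosen above for $x\in W'$ is contained in $O^+\cup W'\cup O^-$. This completes the induction.

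For $j=n$ we have $C=Y$. Every sheet contains a zero of $H$, so by (B3) there is exactly one sheet. If no coordinate of $y\in Y$ vanishes, its fiber is connected and, by (B2), discrete. It is thus a single point, at which $H$ is a local homeomorphism. Hence $\deg(H,\mathcal B,0)=\deg(H,\mathcal B,y)=\pm1$. □

For Lipschitz maps we obtain an inverse function theorem in which (B3) need not be assumed.

**Theorem 2.2.** *Let $H$ be locally Lipschitz, with $H(x^*)=0$, and let each $h_i^2$ be $C^1$. Then $H$ is Lipschitz invertible at $x^*$ if and only if it is BD-regular at $x^*$ and* (B1) *holds on some neighborhood of $x^*$. In particular, BD-regularity suffices when $0\notin\partial h_i(x^*)$ for every $i$.*

**Proof.** If $H$ is Lipschitz invertible, its Jacobians near $x^*$ have uniformly bounded inverses, and the preimages of small balls give (B1).

For the converse, let $\theta>\max\{\|V^{-1}\|:V\in\partial_BH(x^*)\}$. Take $\Omega=\mathcal B(x^*,2\varepsilon)$ so small that (B1) holds, $H$ has a Lipschitz constant $\Lambda$, and $\|H'(x)^{-1}\|\le\theta$ wherever $H'(x)$ exists. Since $h_i^2$ is $C^1$, the map $H$ is $C^1$ on $\Omega^\circ$. So (B2) holds.

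We next show that $x^*$ is an isolated zero. Fix $\rho>0$ with $\theta\sqrt n\,\rho<\varepsilon$. Suppose that $x\in\mathcal B(x^*,\varepsilon)$ and that $H(x)$ lies in a $0$-cell $C$ of $(-\rho,\rho)^n$. Every segment in $C$ starting at $H(x)$ lifts to a path starting at $x$. Indeed, a partial lift has length at most $\theta\sqrt n\,\rho$, so it has an endpoint in $\Omega^\circ$ and can be continued. As in the proof of Hadamard's theorem, these lifts define a continuous right inverse $\sigma:C\to\Omega^\circ$ of $H$ whose image contains $x$. It is $C^1$ and $\theta$-Lipschitz.

Two such right inverses either coincide or have disjoint images, and each image has volume at least $(\rho/\Lambda)^n$. So there are finitely many of them. By (B1), $\Omega^\circ$ is dense in $\Omega$. Every zero in $\mathcal B(x^*,\varepsilon)$ therefore equals $\lim_{y\to0}\sigma(y)$ for one of these finitely many $\sigma$. After reducing $\Omega$, (B3) holds.

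Now take $X$ and $Y$ from Theorem 2.1. On each $0$-cell, $H^{-1}$ is single-valued and $\theta$-Lipschitz. Suppose that this is true on the two halves $C^\pm$ of a $j$-cell $C$. By (B1), a preimage of $y\in C^0$ is a limit of points of $H^{-1}(C^+)$, and also of points of $H^{-1}(C^-)$. It therefore equals both one-sided limits of $H^{-1}$ at $y$. Thus $H^{-1}$ is single-valued on $C$ and $\theta$-Lipschitz on each of the sets $C^\pm\cup C^0$. A segment from $C^+$ to $C^-$ crosses $C^0$, so $H^{-1}$ is $\theta$-Lipschitz on $C$. By induction this holds on $Y$.

The last assertion follows from Lemma 2.1. □

## 3. The theory for $\Psi(x)=0$

Let $x^*$ solve the NCP, and put
$$\alpha=\{i:x_i^*>0\},\qquad\beta=\{i:x_i^*=f_i(x^*)=0\},\qquad\gamma=\{i:f_i(x^*)>0\}.$$
With $M=F'(x^*)$, define
$$\mu_J=\det M_{\alpha\cup J,\,\alpha\cup J},\qquad J\subset\beta,$$
where the empty determinant is $1$. The solution is *b-regular* if no $\mu_J$ vanishes. This is the nonsingularity assumption made on $G$ in [14], and it implies that $G$ is BD-regular and that $x^*$ is isolated. Our condition on the rows of $M$ is the following.

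(C1) For $i\in\alpha$, $f_i'(x^*)\neq0$. For $i\in\beta$, $f_i'(x^*)$ is not of the form $ce_i$ with $c\le0$.

For $i\in\beta$, the set $\partial g_i(x^*)$ lies in the segment joining $e_i$ and $f_i'(x^*)$. Hence (C1) gives $0\notin\partial g_i(x^*)$ for all $i$. By Lemma 2.1, each $g_i$ is then two-sided near $x^*$.

### 3.1. Singularity and invertibility

**Theorem 3.1.** *Let $x^*$ be an isolated solution satisfying* (C1). *Suppose that one of the following holds:*

(a) *the index of $x^*$ is not $\pm1$;*

(b) *for some $s\in\{-1,0,1\}^n$, the intersection of $\{x:\operatorname{sign}G(x)=s\}$ with every sufficiently small neighborhood of $x^*$ is empty or disconnected.*

*Then, for every NCP-function with a smooth square, there are points $x^k\to x^*$ such that $\Psi$ is $C^1$ near $x^k$ and $\Psi'(x^k)$ is singular.*

**Proof.** Define $h_i=\operatorname{sign}(g_i)\,|\psi\circ w_i|$. The map $H$ is continuous and has the same signs as $G$, so (B1) and (B3) hold near $x^*$. On $\Omega^\circ$ both $H$ and $\Psi$ are $C^1$, and their Jacobians differ only in the signs of the rows.

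If the conclusion fails, then (B2) holds near $x^*$ and Theorem 2.1 applies, with $X$ as small as we wish. The homotopy $(1-t)G+tH$ has the same zeros as $G$, so
$$\operatorname{ind}(G,x^*)=\operatorname{ind}(H,x^*)=\pm1.$$
Moreover, $X\cap\{\operatorname{sign}G=s\}$ is the preimage under $H$ of a nonempty convex subset of $Y$, so it is nonempty and connected. Thus neither (a) nor (b) holds. □

Condition (C1) cannot be omitted. For $F(x)=-x$ in one variable the index is $0$, while $\Phi(x)=\sqrt2\,|x|$ has no zero derivative.

**Theorem 3.2.** *Let $\psi$ be a locally Lipschitz NCP-function that has a smooth square and takes both signs. At a solution $x^*$ satisfying* (C1), *the following are equivalent:*

(a) *$\Psi$ is BD-regular;*

(b) *$\Psi$ is metrically regular;*

(c) *$\Psi$ is Lipschitz invertible.*

*They imply that $x^*$ is isolated and has index $\pm1$. For $\psi=\varphi$, condition* (C1) *is itself a consequence of* (b). *Hence $\Phi$ is Lipschitz invertible at a solution if and only if it is BD-regular there and* (C1) *holds.*

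**Proof.** The set $\mathbb R^2\setminus L$ has two components, so $\Psi$ or $-\Psi$ has the signs of $G$. This gives (B1), and (a) implies (c) by Theorem 2.2. Clearly (c) implies (b). Inequality (2) gives $\|\Psi'(x)^{-1}\|\le\theta$ at all nearby points of differentiability, so (b) implies (a). By (c) the solution is isolated, and its index is $\pm1$ by Theorem 3.1.

Finally, suppose that (C1) fails at $i$. If $i\in\alpha$, then $\varphi(w_i(x))=o(\|x-x^*\|)$. If $i\in\beta$, then
$$\varphi(w_i(x))=\varphi(x_i,cx_i)+o(\|x-x^*\|),$$
and $\varphi(x_i,cx_i)\ge0$ because $c\le0$. In either case, the equation $\Phi(x)=-te_i$ has no solutions at distance $O(t)$ from $x^*$ as $t\downarrow0$. So (b) fails. □

### 3.2. Some examples

Each solution below is b-regular and satisfies (C1). Thus the local theory of [14] applies to $G$, whereas every NCP-function with a smooth square has singular Jacobians arbitrarily near $x^*$.

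**Example 3.1.** Take the problem of [14, Example 4.1],
$$F(x)=(x_1+3x_2-1,\ x_1+x_2-1),\qquad x^*=(1,0).$$
Near $x^*$, the map $G$ is affine on each side of the line $x_1=1$, with determinants $1$ and $-2$. Both sides are mapped into the same half-plane, so the index is $0$.

**Example 3.2.** Let $n=3$, $x^*=0$ and $F(x)=Mx$ with $M=\frac23\mathbf 1\mathbf 1^T-I$. This is a multiple of a matrix considered by Murty [17]. Its principal minors of orders one and two equal $-\frac13$, and $\det M=1$.

Since $\sum_i(x_i-f_i(x))=0$, every Jacobian of $G$ contains one or two rows of $M$ and has determinant $-\frac13$. Checking these six pieces shows that $G(x)=-e_3$ has exactly the solutions $(0,0,3)$ and $(2,2,-1)$, both points of differentiability. So the index is $-2$.

Here $G$ is BD-regular, coherently oriented and satisfies (B1), but it is not locally one-to-one. The smoothness of $h_i^2$ therefore cannot be dropped from Theorem 2.2.

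**Example 3.3.** Let $n=3$, $x^*=0$ and $F(x)=Mx$ with $M=2\,\mathbf 1\mathbf 1^T-I$. The principal minors of orders one, two and three are $1$, $-3$ and $5$. The origin is the strict global minimizer of $\frac12x^TMx$ on the nonnegative orthant, and the linear homotopy from $M$ to $I$ shows that its index is $1$.

If $x_1,x_2\ge0$, then $g_3(x)=x_3$. It follows that $\{g_1=g_2=0,\ g_3<0\}$ consists of the three open rays through
$$(2,0,-1),\qquad(0,2,-1),\qquad(\tfrac23,\tfrac23,-1).$$
Theorem 3.1(b) applies.

## 4. BD-regularity and strong regularity

The solution $x^*$ is strongly regular if and only if all the $\mu_J$ have the same nonzero sign [20]. In that case $\Phi$ is BD-regular [8]. We now examine the converse, which was studied for $n=2$ in [14, Theorem 4.1]. Let $m=|\beta|$ and consider the following condition.

(C2) The $2m$ vectors $e_i$ and $f_i'(x^*)$, $i\in\beta$, are linearly independent.

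When $2m\le n$, it holds for an open dense set of matrices $M$.

**Theorem 4.1.** *Assume* (C2). *Let $\psi$ be an NCP-function that is $C^1$ outside the origin, with $\nabla\psi\neq0$ on $L\setminus\{0\}$.*

(a) *If two of the $\mu_J$ have opposite signs, then $\Psi'$ is singular at points arbitrarily near $x^*$.*

(b) *If $\psi$ is locally Lipschitz and $\Psi$ is BD-regular at $x^*$, then $x^*$ is strongly regular.*

*In particular, $\Phi$ is BD-regular at $x^*$ if and only if $x^*$ is strongly regular.*

**Proof.** We may suppose that $\psi>0$ on the open positive quadrant. For $t>0$, the gradients $\nabla\psi(t,0)$ and $\nabla\psi(0,t)$ are then positive multiples of $(0,1)$ and $(1,0)$, respectively.

By (C2), the pairs $w_i$, $i\in\beta$, form part of a $C^1$ coordinate system at $x^*$. In these coordinates take a small product of $m$ discs and a ball, and remove the centers of the discs. This leaves a connected open set $U$ on which $\Psi$ is $C^1$.

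For $J\subset\beta$ and small $t>0$, let $x(t)\in U$ have $w_i=(t,0)$ for $i\in J$, $w_i=(0,t)$ for $i\in\beta\setminus J$, and the remaining coordinates of $x^*$. Divide the $i$th row of $\Psi'(x(t))$ by $\|\nabla\psi(w_i(x(t)))\|$. As $t\downarrow0$, the result tends to the matrix $B_J$ whose $i$th row is $f_i'(x^*)$ for $i\in\alpha\cup J$ and $e_i$ otherwise. We have $\det B_J=\mu_J$.

Under the hypothesis of (a), $\det\Psi'$ takes both signs on $U$, so it vanishes somewhere in $U$. In (b), a cluster point of $\Psi'(x(t))$ belongs to $\partial_B\Psi(x^*)$ and is a diagonal matrix times $B_J$. So no $\mu_J$ vanishes, and by (a) they all have the same sign. □

Under (C2), therefore, no locally Lipschitz function of this class is BD-regular at more solutions than $\varphi$. The next theorem shows that the bound $2m\le n$ is sharp.

We first describe the elements of $\partial_B\Phi(x^*)$. The map $\Phi$ is differentiable exactly where all the $w_i$ are nonzero. Suppose that $V=\lim\Phi'(x^k)$ with $x^k\to x^*$. Passing to a subsequence, let $(\xi_i,\eta_i)$ be the limit of $w_i(x^k)/\|w_i(x^k)\|$. The $i$th row of $-V$ is $(1-\xi_i)e_i+(1-\eta_i)f_i'(x^*)$, and expansion by rows gives
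$$\det(-V)=\sum_{J\subset\beta}\mu_J\prod_{i\in J}(1-\eta_i)\prod_{i\in\beta\setminus J}(1-\xi_i). \tag{3}$$
If $\beta\ne\emptyset$, we may also suppose that $(x^k-x^*)/\|x^k-x^*\|\to z$. Then
$$\|z\|=1,\qquad\big(z_i,(Mz)_i\big)=\big\|\big(z_i,(Mz)_i\big)\big\|\,(\xi_i,\eta_i)\quad(i\in\beta). \tag{4}$$

**Theorem 4.2.** *Fix $\alpha,\beta,\gamma$ with $2\le n<2m$. There is a nonempty open set $\mathcal M$ of matrices with the following property. Every solution $x^*$ with these index sets and with $F'(x^*)\in\mathcal M$ is b-regular but not strongly regular, and $\Phi$ is BD-regular and Lipschitz invertible at $x^*$.*

**Proof.** Put $\delta=\alpha\cup\gamma$, so that $m\ge2$ and $|\delta|\le m-1$. Choose a unit vector $v\in\mathbb R^\beta$ with nonzero entries and $\mathbf 1^Tv=0$. Define $M^0$ by
$$M^0_{\beta\beta}=I-vv^T,\qquad M^0_{\delta\beta}=0,\qquad M^0_{\delta\delta}=I,$$
and let $M^0_{\beta\delta}$ have linearly independent columns orthogonal to $\mathbf 1$. For this matrix $\mu_J=1-\|v_J\|^2$, which is positive for $J\ne\beta$ and zero for $J=\beta$.

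We claim that, for $M=M^0$, the sum (3) is positive whenever $z$ and the unit vectors $(\xi_i,\eta_i)$ satisfy (4). All its terms are nonnegative. The term with $J=\{i\in\beta:\xi_i=1\}$ is positive unless $J=\beta$. In that remaining case, (4) gives $z_\beta\ge0$ and $(M^0z)_\beta=0$. Then
$$\mathbf 1^Tz_\beta=\mathbf 1^T(M^0z)_\beta=0,$$
so $z_\beta=0$ and $M^0_{\beta\delta}z_\delta=0$. This forces $z=0$, contrary to (4).

Condition (4) is closed in $(M,z,\xi,\eta)$, and $(z,\xi,\eta)$ ranges over a compact set. So the claim remains true for all $M$ in an open neighborhood of $M^0$. Reduce this neighborhood so that the diagonal entries of $M$ and all the $\mu_J$ with $J\neq\beta$ are positive. For such $M$, the map $\Phi$ is BD-regular and (C1) holds, so Theorem 3.2 applies.

Let $\mathcal M$ be the part of this neighborhood where $\mu_\beta<0$. It is nonempty, as one sees by replacing $vv^T$ with $(1+\varepsilon)vv^T$. □

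**Example 4.1.** The invertibility given by Theorem 3.2 does not follow from Clarke's theorem. Let $x^*=(0,0,1)$, write $s=x_3-1$, and take
$$F(x)=\big(x_1+s,\ \ x_2+s,\ \ s+\tfrac74(x_1-x_2)\big).$$
For $i=1,2$ put $a_i=1-\xi_i$, $b_i=1-\eta_i$ and $t_i=b_i/(a_i+b_i)\in[0,1]$. Then
$$\det(-V)=(a_1+b_1)(a_2+b_2)\big(1-\tfrac74(t_1-t_2)\big). \tag{5}$$
Since $f_1-x_1=f_2-x_2$, the numbers $t_1$ and $t_2$ lie on the same side of $\frac12$. Hence (5) is positive, and $\Phi$ is Lipschitz invertible at $x^*$.

Now let $\kappa=1-1/\sqrt2$. Points with $x_2=0$ and $0<s\ll x_1$ give $(a_1,b_1,a_2,b_2)=(\kappa,\kappa,1,0)$ in the limit. Points with $0<x_1=-s\ll x_2$ give $(0,1,\kappa,\kappa)$. Formula (5) also holds for the midpoint of the two corresponding matrices, where
$$t_1-t_2=\frac1{3-\sqrt2}>\frac47 .$$
There (5) is negative, so $\partial\Phi(x^*)$ contains a singular matrix.

**Remark.** In [14], nonsingularity is required only on a set $Z_*\subset\partial_B\Phi(x^*)$, obtained from directions $z$ with $z_i\ne0$ for $i\in\beta$. This set need not be closed. For $F(x)=(x_2,1-x_1)$ and $x^*=(1,0)$, its elements have determinant $1+z_1/\|z\|>0$, although every point of $[0,1]\times\{0\}$ is a solution. For this reason we have worked with all of $\partial_B\Phi(x^*)$.

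## 5. Second-order and semidefinite cones

Let $\mathbb V$ be a linear space of symmetric $p\times p$ matrices that contains $I$ and the square of each of its elements. By polarization it is closed under $U\circ V=\frac12(UV+VU)$, so it contains all polynomials in any of its elements. Up to Jordan isomorphism, every product of half-lines, second-order cones and semidefinite cones is the set of positive semidefinite elements of such a space.

Let $n=l+\dim\mathbb V$, and let $h:\mathbb R^n\to\mathbb R^l$ and $A,B:\mathbb R^n\to\mathbb V$ be $C^1$. Complementarity and Karush–Kuhn–Tucker systems over these cones lead to the map
$$\Phi(x)=\Big(h(x),\ \big(A(x)^2+B(x)^2\big)^{1/2}-A(x)-B(x)\Big). \tag{6}$$

**Theorem 5.1.** *For the map* (6) *and any point $\bar x$, the following are equivalent:*

(a) *the determinants of the elements of $\partial_B\Phi(\bar x)$ have the same nonzero sign;*

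(b) *$\Phi$ is metrically regular at $\bar x$;*

(c) *$\Phi$ is Lipschitz invertible at $\bar x$.*

For $G$, the implication from (a) to (c) is false by Example 3.2. The scalar components of (6) need not have smooth squares, so Section 2 does not apply. As in [15], we show that an index is $\pm1$; we do so by induction on directional derivatives. Two published results are needed.

(R1) A continuous open map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ with discrete fibers is a local homeomorphism at every point of index $\pm1$. This is a consequence of the Černavskiĭ–Väisälä theorem; see [21] and [2, Theorem 1.2].

(R2) If $H$ is Lipschitz on an open ball of $\mathbb R^n$ and $\det H'\ge c>0$ almost everywhere, there is $\kappa>0$ such that $H(\mathcal B(x,r))\supset\mathcal B(H(x),\kappa r)$ whenever $\mathcal B(x,r)$ lies in that ball. Such maps are those of bounded length distortion; see [16].

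**Lemma 5.1.** *Let $H$ be locally Lipschitz, directionally differentiable and metrically regular at every point of an open set $\Omega$. For each $x\in\Omega$, the map $H'(x;\cdot)$ satisfies* (2) *globally. If all these maps are one-to-one, then $H$ is Lipschitz invertible at every point of $\Omega$.*

**Proof.** The maps $H_t(z)=(H(x+tz)-H(x))/t$ converge to $T=H'(x;\cdot)$ uniformly on bounded sets as $t\downarrow 0$. Given $z$ and $y$, inequality (2) provides, for small $t$, a point $z_t$ with
$$H_t(z_t)=y,\qquad\|z_t-z\|\le\theta\|H_t(z)-y\|.$$
A cluster point of $z_t$ proves (2) for $T$.

If $T$ is one-to-one, it is a homeomorphism and $\|T(z)\|\ge c\|z\|$ for some $c>0$. Since $H(x+z)-H(x)=T(z)+o(\|z\|)$, the point $x$ is isolated in its fiber and has index $\pm1$. Metric regularity makes $H$ open, so (R1) applies. By (2), the local inverse is Lipschitz. □

We now enlarge the family (6) to one that is closed under directional differentiation. Write $|Z|=(Z^TZ)^{1/2}$. Let $\mathcal F$ be the class of maps
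$$H=\big(h,\ |Z|-E^TZ\big):\mathbb R^n\to\mathbb R^l\times\mathbb V,\qquad n=l+\dim\mathbb V,$$
where $h$ and $Z:\mathbb R^n\to\mathbb R^{q\times p}$ are $C^1$, $E$ is a constant $q\times p$ matrix, and $Z^TZ$ and $E^TZ$ take values in $\mathbb V$. We allow $p=0$, in which case $H=h$. We call $H$ *homogeneous* if $h$ and $Z$ are linear. The map (6) corresponds to $Z=\binom AB$ and $E=\binom II$.

**Lemma 5.2.** *Every $H\in\mathcal F$ is locally Lipschitz and directionally differentiable. Given $x$, let the columns of $R$ be an orthonormal basis of $\ker Z(x)$, and let $P$ be the orthogonal projector onto $\ker Z(x)^T$. Up to a linear isomorphism of the target space, $H'(x;\cdot)$ is a homogeneous member of $\mathcal F$ with matrix function*
$$\widetilde Z(z)=P\,(Z'(x)z)\,R.$$

**Proof.** The map $Z\mapsto|Z|$ is Lipschitz [1]. Its directional derivative is known (compare [18]), and we derive the form that we need. Put $Z_0=Z(x)$, $S=|Z_0|$ and $Q=RR^T$. For a matrix $\Delta$, the quotients $D_t=(|Z_0+t\Delta|-S)/t$, $t>0$, are bounded and satisfy
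$$SD_t+D_tS+tD_t^2=Z_0^T\Delta+\Delta^TZ_0+t\Delta^T\Delta. \tag{7}$$
Let $D$ be a cluster point as $t\downarrow0$. Then $SD+DS=Z_0^T\Delta+\Delta^TZ_0$. This determines $D-QDQ$ as a linear function of $\Delta$, and gives $(I-Q)DR=S^\dagger Z_0^T\Delta R$, where $S^\dagger$ is the pseudoinverse.

Multiplying (7) by $R^T$ and $R$ gives $R^TD^2R=R^T\Delta^T\Delta R$. Since $Z_0(S^\dagger)^2Z_0^T=I-P$, we obtain
$$(R^TDR)^2=R^TD^2R-R^TD(I-Q)DR=R^T\Delta^TP\Delta R.$$
Each $R^TD_tR$ is positive semidefinite, so $R^TDR=|P\Delta R|$. In particular $D$ is unique, and it is the directional derivative.

Take $\Delta=Z'(x)z$. The second component of $H'(x;z)$ is $V=D-E^T\Delta$. Both terms lie in $\mathbb V$, being directional derivatives of $\mathbb V$-valued maps.

The projector $Q$ is a polynomial in $Z_0^TZ_0$, so $QUQ=2Q\circ(Q\circ U)-Q\circ U$ belongs to $\mathbb V$ for every $U\in\mathbb V$. It follows that $\widetilde{\mathbb V}=R^T\mathbb VR$ contains the identity and is closed under squaring. It also follows that
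$$U\mapsto(U-QUQ,\ R^TUR)$$
is an isomorphism of $\mathbb V$ onto $\{U\in\mathbb V:QUQ=0\}\times\widetilde{\mathbb V}$.

The part $V-QVQ$ is linear in $z$, and we join it to $h'(x)z$. Since $E^TZ_0$ is symmetric, we have $Z_0^TER=E^TZ_0R=0$, that is, $ER=PER$. Therefore
$$R^TVR=|\widetilde Z(z)|-(ER)^T\widetilde Z(z),$$
and both terms lie in $\widetilde{\mathbb V}$. □

**Lemma 5.3.** *A homogeneous $T\in\mathcal F$ that satisfies* (2) *globally is one-to-one.*

**Proof.** The map $T$ is onto and positively homogeneous. This settles the case $n\le1$, and also the case $p=0$, where $T$ is linear. We argue by induction on $n\ge2$, with $p\ge1$.

Suppose first that $N=\{z:Z(z)=0\}$ is not $\{0\}$. Then $T$ induces a map
$$\overline T:\mathbb R^n/N\to\big(\mathbb R^l/h(N)\big)\times\mathbb V,$$
which satisfies (2) globally in the quotient norms. A Lipschitz surjection cannot increase dimension, so $h$ is one-to-one on $N$ and the two spaces have equal dimension. Thus $\overline T$ is a homogeneous member of $\mathcal F$, and it is one-to-one by induction. If $T(z)=T(z')$, then $z-z'\in N$ and $h(z-z')=0$, so $z=z'$.

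In general, let $x\neq0$. By Lemmas 5.1 and 5.2, $T'(x;\cdot)$ satisfies the hypotheses of the present lemma, and its matrix function has $\widetilde Z(x)=PZ(x)R=0$. By the cases already treated, $T'(x;\cdot)$ is one-to-one. Lemma 5.1 now shows that $T$ is a local homeomorphism away from the origin.

Moreover, $T(x)=T'(x;x)\ne0$ for $x\neq0$. By homogeneity, $T$ is a proper map between the punctured spaces, and hence a covering. The number of sheets is constant because $n\ge2$. Over the half-space $\{(u,V):\operatorname{tr}V<0\}$ the covering is trivial. The preimage of this half-space is
$$\{x:\ \operatorname{tr}|Z(x)|-\operatorname{tr}E^TZ(x)<0\},$$
which is convex because $\operatorname{tr}|Z|$ is the nuclear norm. So there is only one sheet. □

**Proof of Theorem 5.1.** If (a) holds, then, after changing the sign of one component if necessary, $\det\Phi'\ge c>0$ almost everywhere near $\bar x$. So (R2) gives (b).

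If (b) holds, it holds at all points near $\bar x$, and Lemmas 5.1–5.3 give (c).

If (c) holds, the Jacobians near $\bar x$ have uniformly bounded inverses. The sign of each determinant is the local index, which is constant for a homeomorphism defined on a ball. This gives (a). □

## 6. Final remarks

The singular Jacobians observed in [14] come from the smoothness of the merit function, and no change of formula that keeps a smooth square removes them. In the situation of Theorem 3.1, the Newton matrix is singular somewhere in every neighborhood of the solution. Hence no NCP-function with a smooth square can have a local theory that, like the one for $G$, guarantees nonsingular iteration matrices near every b-regular solution. This supports algorithms that use $G$ for the local step and another function for globalization. It does not say that Newton's method for $\Psi$ fails from typical starting points, a question that we have not studied.

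When $\Phi$ is BD-regular and (C1) holds, the solution has index $\pm1$. By the stability of the degree, every sufficiently small continuous perturbation of $F$ then has a solution near $x^*$. Example 3.1 shows that b-regularity does not guarantee a nonzero index.

Two questions remain. When $2m>n$, we do not have a characterization of the solutions at which *some* NCP-function with a smooth square is BD-regular; Theorem 3.1 gives only necessary conditions. Also, our proof of Theorem 5.1 does not cover the exceptional symmetric cone.
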